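\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{An Elementary Analysis of Feedback Message Passing in Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback message passing (FMP) performs inference in a Gaussian graphical model by setting aside a few feedback nodes and running loopy belief propagation (LBP) on the rest. Liu, Chandrasekaran, Anandkumar, and Willsky determined what it computes when it converges. All means are exact, as are the variances of the feedback nodes. Every other variance omits only the non-backtracking self-return walks that avoid the feedback nodes, so FMP is exact if these nodes meet every cycle. We give a short, self-contained proof. The means come from a $2\times2$ linear system on each edge. The variances come from cutting a backtracking walk into excursions, which reproduces the LBP update as an identity of formal power series. The proof uses neither inference on computation trees nor the exactness of belief propagation on trees, and it does not need walk-summability.
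\end{abstract}

\section{Introduction}

A Gaussian graphical model describes a normal distribution by a sparse information matrix. The basic inference task is to find the mean and variance of each variable without inverting that matrix. Belief propagation (BP) does this exactly when the graph has no cycles. On other graphs the same updates, called loopy belief propagation (LBP), may diverge. When they converge, the means are right and the variances usually are not \cite{WF}.

Liu, Chandrasekaran, Anandkumar, and Willsky \cite{LCAW} introduced \emph{feedback message passing} (FMP) to address these defects. FMP removes a set $\calF$ of nodes, passes messages on the remaining graph, and then corrects for the removal. Their Theorem~1 says that FMP is exact if $\calF$ meets every cycle. Their Theorem~2, the general result, allows cycles to remain and identifies the output whenever the algorithm converges. We prove both.

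Most of the work behind the general theorem lies in two results on LBP that \cite{LCAW} quotes from Malioutov, Johnson, and Willsky \cite{MJW}: the means are exact, and the variances are sums over backtracking walks. To obtain them, one unrolls the graph into a computation tree, identifies LBP with exact inference in a Gaussian model on that tree, expands this inference in walks, maps the walks back to the graph, and passes to the limit. Walk-summability justifies the infinite sums. For the means a shorter route is known, through reparameterization \cite{WJW}, \cite[Theorem~5]{RT}. It rewrites the log-density in terms of node and edge beliefs, checks that these have consistent optimizers, and differentiates.

Our proof works directly with the message updates, in three steps.
\begin{enumerate}
\item Adding one linear equation for each edge at a node shows that the LBP means are exact (Lemma~\ref{lem:means}).
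\item Block elimination, read at three right-hand sides, identifies all the FMP corrections (Proposition~\ref{prop:fmp}).
\item The variance update is itself the recursion that enumerates backtracking walks by depth (Lemma~\ref{lem:walks}).
\end{enumerate}
No auxiliary Gaussian model is built, and no spectral radius is estimated. The exactness of BP on trees, an input to the earlier argument, is here a consequence of the first step. The proof also covers more models. Theorem~2 of \cite{LCAW} assumes only convergence, but the results quoted in its proof are stated for walk-summable models. We use convergence alone.

The ingredients have precedents. The $2\times2$ system in the first step is the edge belief of the reparameterization proof, used here without the refactorization or any positivity of beliefs. The second step condenses the Schur complement calculation of \cite{LCAW}. Reading a variance as the response of a mean to a unit potential is the idea of linear response \cite{WT}. The third step is a first-return decomposition, as used for walks on trees in \cite{MJW} and for formal continued fractions in \cite{Fl}. The stack it uses is the standard way to reduce a word in a free group. Its states are the irreducible walks of \cite{JCC}, which also label the nodes of the computation tree, and the resulting recursion is familiar for Green functions of covering trees (see \cite{Wa}). The saving comes from applying the decomposition formally, to the walks of the original graph, one LBP iteration at a time. No result from these papers is assumed below.

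Section~\ref{sec:bg} fixes notation. Section~\ref{sec:exact} carries out the first two steps and proves that FMP is exact when no cycles remain. Section~\ref{sec:approx} carries out the third step and proves the general theorem. Section~\ref{sec:ex} gives two examples that explain our conventions, and Section~\ref{sec:concl} concludes.

\section{Background}
\label{sec:bg}

\subsection{Gaussian Graphical Models}

The model is $p(\bx)\propto\exp\{-\frac12\bx'J\bx+\bh'\bx\}$, where the information matrix $J$ is symmetric and positive definite and $\bh$ is the potential vector. Its covariance is $P=J^{-1}$ and its mean is $\bmu=P\bh$. Its graph has a finite node set $\calV$, with an edge between distinct nodes $i,j$ exactly when $J_{ij}\ne0$. As in \cite{LCAW}, we rescale the variables so that $J_{ii}=1$, and put $R=I-J$. Sets used as subscripts select subvectors and submatrices, and $\be_i$ is the $i$th unit vector.

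\subsection{Belief Propagation and Loopy Belief Propagation}

Let $\calN(i)$ be the set of neighbors of $i$ in the graph on which messages are passed. All messages start at zero, and for $t\ge1$,
\begin{equation}
\Delta J^{(t)}_{i\to j}=-\frac{J_{ij}^2}{\hat J^{(t-1)}_{i\backslash j}},\qquad
\Delta h^{(t)}_{i\to j}=-\frac{J_{ij}\,\hat h^{(t-1)}_{i\backslash j}}{\hat J^{(t-1)}_{i\backslash j}},
\label{eq:msg}
\end{equation}
where
\begin{equation}
\hat J^{(t)}_{i\backslash j}=1+\sum_{l\in\calN(i)\backslash j}\Delta J^{(t)}_{l\to i},\qquad
\hat h^{(t)}_{i\backslash j}=h_i+\sum_{l\in\calN(i)\backslash j}\Delta h^{(t)}_{l\to i}.
\label{eq:cav}
\end{equation}
The same sums with no neighbor left out are denoted by $\hat J^{(t)}_i$ and $\hat h^{(t)}_i$. Limits are written without the superscript.

LBP \emph{converges} if no update divides by zero, the messages have finite limits, and the outputs are defined, that is, $\hat J_i\neq0$. The outputs are the means $\hat h_i/\hat J_i$ and the variances $1/\hat J_i$. The latter do not depend on $\bh$. Since $\Delta J^{(t)}_{i\to j}\hat J^{(t-1)}_{i\backslash j}=-J_{ij}^2\ne0$, each limit $\hat J_{i\backslash j}$ is nonzero. The limits therefore satisfy \eqref{eq:msg} and \eqref{eq:cav}.

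\subsection{Walk-sum Analysis}
\label{sec:walks}

A walk $w=(w_0,\ldots,w_s)$ along edges has length $|w|=s\ge0$ and weight $\phi(w)=R_{w_0w_1}\cdots R_{w_{s-1}w_s}$, the empty product being $1$. It is a \emph{self-return walk at $i$} if $w_0=w_s=i$. A \emph{detour} is a subwalk $(a,b,a)$, and deleting it means replacing it by $(a)$. A walk is \emph{backtracking} if successive deletions of detours reduce it to one node. Such a walk has nonnegative weight, because each deletion removes a factor $R_{ab}^2$.

The model is \emph{walk-summable} if the sum of the weights of the walks between any two nodes converges absolutely. In other models a walk-sum may diverge, so we specify its value. To a set $\calW$ of walks we attach the formal power series
\[
\Phi(\calW)=\sum_{w\in\calW}\phi(w)z^{|w|}.
\]
If $\Phi(\calW)=N(z)/Q(z)$ for polynomials with $Q(1)\neq0$, the \emph{walk-sum} of $\calW$ is $\phi(\calW)=N(1)/Q(1)$. This equals the ordinary sum whenever that sum exists. Indeed, if the coefficients of $\Phi(\calW)$ sum to $S$, then summing the coefficients in $Q\,\Phi(\calW)=N$ gives $Q(1)S=N(1)$.

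The self-return walks at $i$ have the series $\sum_s z^s(R^s)_{ii}=((I-zR)^{-1})_{ii}$. By Cramer's rule we may take $Q(z)=\det(I-zR)$, and $Q(1)=\det J\ne0$. Hence in every model
\begin{equation}
\phi(\text{self-return walks at }i)=(J^{-1})_{ii}.
\label{eq:all}
\end{equation}

\subsection{Feedback Vertex Sets and FMP}

A \emph{feedback vertex set} (FVS) is a set of nodes that meets every cycle. We allow any $\calF\subseteq\calV$, which includes the \emph{pseudo-FVS} of \cite{LCAW}, and write $\calT$ both for $\calV\backslash\calF$ and for the subgraph it induces. The algorithm of \cite{LCAW} is as follows.
\begin{enumerate}
\item Form one extra potential vector on $\calT$ from each column of $J_{\calT\calF}$.
\item Run LBP on $\calT$ with $J_\calT$ and $\bh_\calT$, obtaining partial means $\bmm$ and partial variances $v_i$. Run it also with each extra potential vector. The resulting mean vectors, called feedback gains, are the columns of a matrix $G$.
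\item Put $\widehat J_\calF=J_\calF-J_{\calF\calT}G$ and $\widehat\bh_\calF=\bh_\calF-J_{\calF\calT}\bmm$. Output $\widehat P_\calF=\widehat J_\calF^{-1}$ and $\widehat\bmu_\calF=\widehat P_\calF\widehat\bh_\calF$.
\item Put $\widetilde\bh_\calT=\bh_\calT-J_{\calT\calF}\widehat\bmu_\calF$.
\item Run LBP on $\calT$ with $J_\calT$ and $\widetilde\bh_\calT$, and output its means. For $i\in\calT$, output the variance $\widehat P_{ii}=v_i+(G\widehat P_\calF G')_{ii}$.
\end{enumerate}
This is called exact FMP if $\calF$ is an FVS, and approximate FMP otherwise. It \emph{converges} if each of its LBP runs does.

\section{Exact Feedback Message Passing}
\label{sec:exact}

We begin with a single edge, pass to a general set $\calF$, and then specialize to an FVS. No walks are needed in this section.

\subsection{The Equations on a Single Edge}

\begin{lemma}
\label{lem:means}
If LBP converges with parameters $J$ and $\bh$, then its means $m_i=\hat h_i/\hat J_i$ satisfy $J\bmm=\bh$.
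\end{lemma}

\begin{IEEEproof}
For an edge $(i,j)$, solve
\[
\hat J_{i\backslash j}\,x+J_{ij}\,y=\hat h_{i\backslash j},\qquad
J_{ij}\,x+\hat J_{j\backslash i}\,y=\hat h_{j\backslash i}.
\]
This is possible because the determinant is $\hat J_i\hat J_{j\backslash i}\ne0$. Multiplied by $-J_{ij}/\hat J_{j\backslash i}$, the second equation reads
\begin{equation}
\Delta J_{j\to i}\,x-J_{ij}\,y=\Delta h_{j\to i}.
\label{eq:edge}
\end{equation}
Adding this to the first gives $\hat J_ix=\hat h_i$. Thus $x=m_i$, and by symmetry $y=m_j$. Now sum \eqref{eq:edge} over $j\in\calN(i)$:
\[
(\hat J_i-1)m_i-\sum_{j\in\calN(i)}J_{ij}m_j=\hat h_i-h_i.
\]
Canceling $\hat J_im_i=\hat h_i$ leaves $(J\bmm)_i=h_i$.
\end{IEEEproof}

\subsection{The Feedback Corrections for General Graphs}

\begin{proposition}
\label{prop:fmp}
Let $\calF$ be any set of nodes for which FMP converges. Then all its means are exact, $\widehat P_\calF=P_\calF$, and
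\begin{equation}
\widehat P_{ii}=v_i+P_{ii}-(J_\calT^{-1})_{ii},\qquad i\in\calT.
\label{eq:var}
\end{equation}
\end{proposition}

\begin{IEEEproof}
The matrix $J_\calT$ is positive definite. By Lemma~\ref{lem:means}, $G=J_\calT^{-1}J_{\calT\calF}$ and $\bmm=J_\calT^{-1}\bh_\calT$, so $\widehat\bh_\calF=\bh_\calF-G'\bh_\calT$. For any vector $\bb$, put $\bx=P\bb$. Solving the $\calT$ rows of $J\bx=\bb$ for $\bx_\calT$ and substituting into the $\calF$ rows gives
\[
\bx_\calT=J_\calT^{-1}\bb_\calT-G\bx_\calF,\qquad
\widehat J_\calF\bx_\calF=\bb_\calF-G'\bb_\calT.
\]
Taking $\bb_\calT=0$ with $\bb_\calF$ arbitrary gives $\widehat J_\calF P_\calF=I$. So the inverse in Step~3 exists and is $P_\calF$.

Taking $\bb=\bh$ gives $\bmu_\calF=\widehat\bmu_\calF$ and then $\bmu_\calT=J_\calT^{-1}\widetilde\bh_\calT$, which Step~5 returns by Lemma~\ref{lem:means}.

Taking $\bb=\be_i$ with $i\in\calT$ gives $P_{ii}=(J_\calT^{-1})_{ii}+(GP_\calF G')_{ii}$, which is \eqref{eq:var}.
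\end{IEEEproof}

\subsection{Correctness of FMP}

\begin{theorem}[{\cite[Theorem 1]{LCAW}}]
\label{thm:exact}
If $\calF$ is an FVS, then FMP converges in finitely many iterations, and every mean and variance that it outputs is exact.
\end{theorem}

\begin{IEEEproof}
By Proposition~\ref{prop:fmp}, it suffices to show that LBP terminates on the forest $\calT$ with $v_i=(J_\calT^{-1})_{ii}$. This is the classical exactness of BP, which we derive from Lemma~\ref{lem:means}. The \emph{branch} of $i\to j$ is the component of $i$ after the edge $(i,j)$ is deleted from $\calT$.

First, no denominator vanishes. By induction on $t$, we have $\hat J^{(t)}_{i\backslash j}=\bx'J\bx>0$ for some $\bx$ supported on the branch of $i\to j$ with $x_i=1$. For $t=0$ take $\be_i$. Given such vectors $\bx^l$ for the numbers $d_l=\hat J^{(t-1)}_{l\backslash i}$, $l\in\calN(i)\backslash j$, take $\bx=\be_i-\sum_l(J_{il}/d_l)\bx^l$. The branches of the $l\to i$ are disjoint, have no edges between them, and are joined to $i$ only by the edges $(l,i)$. So $\bx'J\bx=1-\sum_lJ_{il}^2/d_l$, as required. In the same way $\hat J_i^{(t)}>0$.

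Each message is computed from messages with smaller branches. By induction on branch size, it is eventually constant, and its $\Delta h$ part is zero if the potential vanishes on its branch. With the potential $\be_i$ we therefore get $\hat h_i=1$, and the mean computed at $i$ is $1/\hat J_i=v_i$. By Lemma~\ref{lem:means}, this mean is $(J_\calT^{-1})_{ii}$.
\end{IEEEproof}

\section{Approximate Feedback Message Passing}
\label{sec:approx}

Now $\calT$ may have cycles. In view of \eqref{eq:var}, what remains is to identify $v_i$. Theorem~\ref{thm:exact} is not used.

\subsection{Backtracking Walks of Bounded Depth}

Follow a walk from $i$ while keeping a \emph{stack}, initially $(i)$. On a step to node $c$, pop the last entry if the entry before it is $c$, and otherwise push $c$. The stack ends at the current node and never contains a detour. Consequently a detour $(a,b,a)$ in the walk leaves the stack as it was: either $b$ is pushed and then popped, or $a$ is popped and then pushed. A walk with no detours equals its final stack. Thus deleting detours in any order, until none is left, produces the final stack. In particular, the walk is backtracking if and only if its final stack is $(i)$.

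The \emph{depth} of a walk is the largest size of its stack, minus one. Let $\calB_i^t$ be the set of backtracking walks at $i$ within $\calT$ of depth at most $t$. Let $\calB^t_{i\backslash j}$ consist of those whose stack is never $(i,j)$. The sets $\calB_i^t$ increase to the set of all backtracking walks at $i$ within $\calT$, and we sum that set in order of depth:
\[
\beta_i=\lim_{t\to\infty}\phi(\calB_i^t).
\]
The weights are nonnegative, so by monotone convergence $\beta_i$ equals their ordinary sum whenever that sum is finite.

\begin{lemma}
\label{lem:walks}
If LBP converges on $\calT$, then $\phi(\calB_i^t)=1/\hat J_i^{(t)}$ whenever $\hat J_i^{(t)}\neq0$. Hence $\beta_i$ exists and equals $v_i$.
\end{lemma}

\begin{IEEEproof}
Let $t\geq1$, and cut a walk in $\calB^t_{i\backslash j}$ each time its stack is $(i)$. Each piece consists of a step to some $l\in\calN(i)\backslash j$, a self-return walk $u$ at $l$, and a step back to $i$.

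Compare the stack along $u$, which starts at $(i,l)$, with the stack of $u$ alone, which starts at $(l)$. They differ only by the initial entry $i$, unless a step to $i$ is taken when they are $(i,l)$ and $(l)$. That step would pop the first stack to $(i)$, ending the piece, and push the second to $(l,i)$. So the possible walks $u$ are exactly those in $\calB^{t-1}_{l\backslash i}$. Conversely, any sequence of such pieces concatenates to a walk in $\calB^t_{i\backslash j}$ with exactly these cuts. Summing the geometric series over the number of pieces gives
\begin{equation}
\Phi(\calB^t_{i\backslash j})=\Bigl(1-z^2\sum_{l\in\calN(i)\backslash j}J_{il}^2\,\Phi(\calB^{t-1}_{l\backslash i})\Bigr)^{-1},
\qquad \Phi(\calB^0_{i\backslash j})=1.
\label{eq:rec}
\end{equation}

At $z=1$ this is the recursion \eqref{eq:msg}--\eqref{eq:cav} for $1/\hat J^{(t)}_{i\backslash j}$, with the same initial value. By induction on $t$, the expression in parentheses is rational in $z$ and has the value $\hat J^{(t)}_{i\backslash j}\neq0$ at $z=1$. Thus $\phi(\calB^t_{i\backslash j})=1/\hat J^{(t)}_{i\backslash j}$. The same cutting with no neighbor left out gives the formula for $\calB_i^t$. It applies for all large $t$ because $\hat J_i^{(t)}\to\hat J_i\ne0$, and its limit is $1/\hat J_i=v_i$.
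\end{IEEEproof}

\subsection{Accuracy of Approximate FMP}

For $i\in\calT$, let $\calU_i$ be the set of self-return walks at $i$ in the full graph that visit $\calF$.

\begin{theorem}[{\cite[Theorem 2]{LCAW}}]
\label{thm:main}
Let $\calF$ be any set of nodes for which FMP converges. Then the means are exact at every node, and the covariance matrix is exact on $\calF$. For $i\in\calT$,
\begin{equation}
\widehat P_{ii}=\beta_i+\phi(\calU_i).
\label{eq:main}
\end{equation}
Thus, of the self-return walks that make up $P_{ii}$, FMP omits precisely those that stay in $\calT$ and are not backtracking. Each term on the right of \eqref{eq:main} is the ordinary sum of the weights of its walks whenever that sum converges, as it does in every walk-summable model.
\end{theorem}

\begin{IEEEproof}
The exactness claims are in Proposition~\ref{prop:fmp}. Subtracting \eqref{eq:all} for $J_\calT$ from \eqref{eq:all} for $J$ gives $\phi(\calU_i)=P_{ii}-(J_\calT^{-1})_{ii}$, and Lemma~\ref{lem:walks} gives $\beta_i=v_i$. So \eqref{eq:main} is \eqref{eq:var}. Agreement with ordinary sums was checked when $\phi$ and $\beta_i$ were defined.
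\end{IEEEproof}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item Lemma~\ref{lem:means} and Proposition~\ref{prop:fmp} use only the fixed-point equations. They hold at any fixed point with defined outputs, whatever initialization or schedule led to it.
\item If all $\hat J^{(t)}_{i\backslash j}$ and $\hat J^{(t)}_i$ are positive, Lemma~\ref{lem:walks} can be proved with $z=1$ throughout, since the weights are nonnegative and each geometric series has ratio in $[0,1)$. In that case $\beta_i$ is an ordinary convergent sum even if the model is not walk-summable.
\end{enumerate}

\section{Numerical Examples}
\label{sec:ex}

Two models on a triangle show why Theorem~\ref{thm:main} needs a rule for divergent sums and a specified initialization.

\subsection{Divergent Walk-sums}

Let all off-diagonal entries of $J$ be $3/5$, so that its eigenvalues are $11/5$, $2/5$, $2/5$. With $\calF=\{1\}$, FMP finds $v_2=25/16$, both gains equal to $3/8$, and $\widehat P_{11}=20/11$. It outputs the exact variance
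\[
\widehat P_{22}=\frac{25}{16}+\frac{45}{176}=\frac{20}{11}.
\]
The walks of length $s$ in $\calU_2$ have total weight $\frac13(-6/5)^s+O((3/5)^s)$, so their ordinary sum diverges. Their walk-sum in the sense of Section~\ref{sec:walks} is $45/176$. Thus FMP can converge although the series in the theorem do not.

\subsection{Nonzero Initial Messages}

Let all off-diagonal entries of $J$ be $-2/5$, which gives a walk-summable model. Take $\bh=0$ and $\calF=\emptyset$. The messages $\Delta J_{i\to j}=-4/5$, $\Delta h_{i\to j}=0$ form a fixed point. Started there, LBP outputs the variance $-5/3$, whereas the backtracking walks have a positive sum. So the walk-sum description, unlike the exactness claims, fails for some initializations.

\section{Conclusions and Future Directions}
\label{sec:concl}

The two correctness theorems for FMP follow from the edge equation \eqref{eq:edge}, block elimination, and the excursion identity \eqref{eq:rec}. None of these needs walk-summability. That condition keeps its role in the further results of \cite{LCAW}, which guarantee convergence and bound the omitted walks.

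Proposition~\ref{prop:fmp} uses nothing about LBP except that its means solve a linear system. Hence \eqref{eq:var} holds for any inference method on $\calT$ with exact means, including the nested use of FMP suggested in \cite{LCAW}. To describe the variances of another such variant, it is enough to find its counterpart of Lemma~\ref{lem:walks}.

\end{document}
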